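# Nonsmooth static gains can beat the entropy limitation for observation over an erasure channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the entropy limitation of Diwadkar and Vaidya extends among observers whose gain is fixed and has no access to past erasures. For $C^1$ systems with full-rank Jacobians and corrections of their form $K(y)-K(\hat y)$, we show that it needs no regularity assumption on $K$. For corrections $K(y-\hat y)$, it can fail when $K$ is nondifferentiable at a single point. For almost every linear system with at least three outputs, a Lipschitz gain, smooth away from the origin, can achieve mean square exponential stability exactly when $q\rho^2<1$. Here $q$ is the erasure probability and $\rho$ is the spectral radius. This is the threshold of the Kalman filter. Discontinuous gains reach it for almost every system with two outputs, or with one output and a real eigenvalue. For every $q<1/4$, we also construct open sets of expanding maps on tori, with three outputs and arbitrarily large entropy, that can be observed with a Lipschitz gain.

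## I. Introduction

The erasure probability $q$ that a state estimator tolerates depends on what the estimator remembers. For a linear system with spectral radius $\rho$, the condition $q\rho^2<1$ is necessary [2]. It is generically sufficient for the Kalman filter, whose gain depends on the erasure history [3], [4]. Constant linear gains are characterized by a more restrictive matrix inequality [2], [4, Theorem 5]. With one output, their threshold is set by the product of all unstable eigenvalues [5]. Gains that depend on finitely many past erasures are studied in [6].

Diwadkar and Vaidya [1] extended the product limitation to nonlinear systems and nonlinear $C^1$ gains that do not depend on the erasure history. For $M$ outputs and positive Lyapunov exponents $\Lambda^1,\dots,\Lambda^N$, they showed that mean square exponential (MSE) stability requires
$$M\log q+2\sum_k\Lambda^k<0,\qquad\text{and hence}\qquad M\log q+2H_\mu(f)<0, \tag{1}$$
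where $H_\mu(f)$ is the entropy of the physical measure. A counterpart for $C^1$ controllers is proved in [7]. These results suggest that (1) is the price of having no memory.

In this paper, we show that the absence of memory does not by itself imply (1). A fixed function of the current innovation $y-\hat y$ can write the recent erasure history into the estimation error, and read it back from the next innovation. Signaling through a plant is an old idea [8], [9], and so is hiding data in the digits of a real signal [10]. The difficulty here is that the gain sees neither the error nor the estimate, so it cannot tell a message from an arbitrary initial error. The scheme must synchronize from every initial condition, with an error proportional to the initial error. With three outputs we achieve this by a Lipschitz map.

The paper makes three contributions.

1. It proves (1) for the observers of [1] with no regularity assumption on the gain, when the system and output maps have full-rank Jacobians (Theorem 5).
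2. It shows that static gains reach the threshold $q\rho^2<1$ for almost every linear system, apart from single-output systems with no real eigenvalue, which are not covered. The gain is Lipschitz when $M\ge3$ (Theorem 10), and then it tolerates noise and small nonlinearities (Theorem 11). To our knowledge, earlier observers that reach this threshold generically use the erasure history explicitly.
3. It gives systems on tori with three outputs for which Lipschitz gains violate (1) by an arbitrarily large amount (Theorem 12).

Section II gives the setting. Section III contains the results and proofs. Section IV works out a single-output example, and Section V concludes.

## II. Preliminaries

Consider the system
$$x_{t+1}=f(x_t),\qquad y_t=\xi_th(x_t).$$
The state lies in $\mathbb R^N$ and the output in $\mathbb R^M$, with $1\le M<N$. We also allow the tori $\mathbb T^N=\mathbb R^N/\mathbb Z^N$ and $\mathbb T^M$, on which $|\cdot|$ denotes the distance to zero. The $\xi_t\in\{0,1\}$ are independent, with $\operatorname{Prob}(\xi_t=1)=p\in(0,1)$ and $q=1-p$.

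**Definition 1 (Static observers).** A static observer has the form
$$\hat x_{t+1}=f(\hat x_t)+\xi_tG\big(h(x_t),h(\hat x_t)\big).$$
It is *separated* if $G(y,\hat y)=K(y)-K(\hat y)$. It is an *innovation observer* if $G(y,\hat y)=K(y-\hat y)$ with $K(0)=0$.

The observers of [1] are separated. For linear $K$ the two forms coincide.

**Definition 2 (MSE stability).** The error $e_t=x_t-\hat x_t$ is MSE stable if there are $L<\infty$ and $\beta\in(0,1)$ such that $E|e_t|^2\le L\beta^t|e_0|^2$ for all $x_0$, $\hat x_0$ and $t\ge0$.

Let $t_0<t_1<\cdots$ be the reception times, at which $\xi_t=1$. The *gaps* $n_j=t_j-t_{j-1}$ are independent, with $\operatorname{Prob}(n_j=n)=pq^{n-1}$.

**Definition 3 (Well sampled pair).** Let $F$ be an invertible $d\times d$ matrix, $d\ge2$, and let $c$ be a row vector. For a word $\mathbf g=(g_1,\dots,g_{d-1})$ of positive integers, put $\tau_0=0$ and $\tau_i=g_1+\dots+g_i$. The pair $(F,c)$ is *well sampled* if two conditions hold.

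- For every word, the rows $cF^{-\tau_i}$, $0\le i<d$, are independent. Thus a unique vector $k(\mathbf g)$ satisfies
$$c\,k(\mathbf g)=1,\qquad cF^{-\tau_i}k(\mathbf g)=0\quad(1\le i<d). \tag{2}$$
- The quantity $\Lambda(m)=1+\max\{|k(\mathbf g)|:\mathbf g\in\{1,\dots,m\}^{d-1}\}$ is bounded by a polynomial in $m$.

**Remark 4 (Deadbeat property).** The $k(\mathbf g)$ are the usual deadbeat gains for irregular sampling. Let $\mathbf g_j=(n_j,n_{j-1},\dots,n_{j-d+2})$ list the latest gaps. If
$$r_{j+1}=F^{n_{j+1}}\big(I-k(\mathbf g_j)c\big)r_j\qquad\text{for } i\le j\le i+d-1,$$
then $r_{i+d}=0$. Indeed, (2) and induction on $j$ show that $(I-k(\mathbf g_j)c)r_j$ is annihilated by $cF^{t_l-t_j}$ for $i\le l\le j$. At $j=i+d-1$ these are $d$ independent rows.

## III. Main results

We begin with the necessary conditions. Part (b) gives the bound of [1] under weaker hypotheses on the gain.

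**Theorem 5 (Necessary conditions).** *Let $f$ and $h$ be $C^1$, with Jacobians of rank $N$ and $M$ everywhere. Suppose that a static observer has MSE stable error.*

*(a) For all $x$ and $t$, we have $q^t\|Df^t(x)\|^2\le L\beta^t$.*

*(b) If the observer is separated, with arbitrary $K$, or is an innovation observer with $K$ differentiable at $0$, then for all $x$ and $t$,*
$$q^{Mt}\det\big(Df^t(x)\big)^2\le(L\beta^t)^N. \tag{3}$$

*Proof.* For (a), keep only the event that the first $t$ outputs are erased, and let $\hat x_0\to x_0$.

For (b), first let the observer be separated. Stability at $t=1$ gives
$$|K(h(x))-K(h(\hat x))|\le|f(x)-f(\hat x)|+\sqrt{L/p}\,|x-\hat x|.$$
Since $h$ is a submersion, $K$ is locally Lipschitz on the open range of $h$. By Rademacher's theorem it is differentiable almost everywhere there. Each $h\circ f^t$ is a submersion, so for almost every $x_0$ the gain is differentiable at all the points $h(x_t)$. Fix such an $x_0$. For an innovation observer, fix any $x_0$.

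In both cases, $\hat x_0\mapsto\hat x_t$ has a derivative $\Phi_t$ at $x_0$, and $\Phi_{t+1}=(A_t-\xi_tR_t)\Phi_t$. Here $A_t=Df(x_t)$, and $R_t$ is deterministic with rank at most $M$. The matrix $Q_t=E[\Phi_t\Phi_t']$ is positive definite and satisfies
$$Q_{t+1}=Z(qI+pBB')Z',\qquad Z=A_tQ_t^{1/2},\quad B=I-Z^{-1}R_tQ_t^{1/2}.$$
The matrix $B'$ is the identity on a subspace of dimension $N-M$. By the min-max principle, at least $N-M$ eigenvalues of $qI+pBB'$ are at least $1$. The others are at least $q$. Hence $\det Q_{t+1}\ge q^M(\det A_t)^2\det Q_t$.

The expectation in Definition 2 is a finite sum, so the bound passes to derivatives and gives $\operatorname{tr}Q_t\le NL\beta^t$. Thus $\det Q_t\le(L\beta^t)^N$. This proves (3) for almost every $x$, and continuity extends it to every $x$. ∎

For a linear system with matrix $A$, part (a) gives $q\rho(A)^2<1$ and part (b) gives $q^M(\det A)^2<1$. On a torus, integrating the logarithm of (3) against an ergodic measure and letting $t\to\infty$ gives the first inequality in (1).

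The remaining results show that (a) can be attained. We first prove that deadbeat gains typically grow slowly with the gaps. We use Nazarov's form of Turán's lemma [11, Theorem I]. It states that there is an absolute constant $C_0$ such that, for $\varphi(s)=\sum_{i=0}^{\ell}c_ie^{\omega_is}$ with $c_i,\omega_i\in\mathbb C$, an interval $I$, and a subset $\mathcal E\subset I$ of positive measure,
$$\sup_I|\varphi|\le e^{|I|\max_i|\operatorname{Re}\omega_i|}\Big(\frac{C_0|I|}{|\mathcal E|}\Big)^{\ell}\sup_{\mathcal E}|\varphi|. \tag{4}$$

**Lemma 6.** *Almost every real $N\times N$ matrix $A$ has the following properties. Its eigenvalues are algebraically independent over $\mathbb Q$. If $F$ is its restriction to an invariant subspace of dimension $d\ge2$, then every observable pair $(F,c)$ is well sampled.*

*Proof.* Outside countably many proper algebraic sets, the coefficients of the characteristic polynomial are algebraically independent. Then so are its roots. In particular, they are distinct and nonzero.

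Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $F$. For a word in $\{1,\dots,m\}^{d-1}$, expand
$$\Delta=\det[\lambda_i^{-\tau_j}]=\sum_\pi\Delta_\pi$$
over permutations. The terms are distinct Laurent monomials, so $\Delta\ne0$. By observability, the eigenvectors can be normalized so that $cv_i=1$. In this basis, $\Delta$ is the determinant of the system (2). The row $j=0$ consists of ones. By Cramer's rule, each coordinate of $k(\mathbf g)$ therefore has modulus at most $d!\max_\pi|\Delta_\pi/\Delta|$. It remains to bound this ratio by a polynomial in $m$.

Write the real eigenvalues as $\pm e^{x_i}$ and the conjugate pairs as $e^{x_i\pm\mathrm ix_{i+1}}$, with $x\in\mathbb R^d$. There are finitely many such patterns. Locally, $A\mapsto x$ is a submersion, so it suffices to treat almost every $x$.

We have $\Delta_\pi=\pm e^{\omega_\pi\cdot x}$. The vectors $\omega_\pi$ are distinct, and the entries of their differences are Gaussian integers of modulus at most $2dm$. Put
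$$R=2dm+1,\qquad v=(1,R,\dots,R^{d-1}),\qquad P=R^d,\qquad\ell=d!-1.$$
For fixed $\pi$, the restriction of $\Delta/\Delta_\pi$ to any line $x+sv$ then has the form
$$\varphi(s)=1+\sum_{i=1}^{\ell}c_ie^{\omega_is},\qquad1\le|\omega_i|\le P.$$

Let $\mathsf T$ be translation by $\eta=1/(2P)$. Then
$$\prod_i(\mathsf T-e^{\omega_i\eta})\,\varphi=\prod_i(1-e^{\omega_i\eta}).$$
The right side has modulus at least $(4P)^{-\ell}$. The moduli of the coefficients of the operator on the left sum to at most $3^\ell$. Hence $\sup_I|\varphi|\ge(12P)^{-\ell}$ on every closed interval $I$ of length $\ell\eta$. By (4), the set where $|\varphi|\le\varepsilon$ occupies a fraction at most $12\sqrt e\,C_0P\varepsilon^{1/\ell}$ of $I$.

These intervals correspond to segments of length at most $\ell$ in $\mathbb R^d$. Take $\varepsilon=(Pm^{d+1})^{-\ell}$. By Fubini's theorem, the part of a fixed ball where $|\Delta/\Delta_\pi|\le\varepsilon$ has measure $O(m^{-d-1})$. The union over all words and permutations has measure $O(m^{-2})$. By the Borel–Cantelli lemma, almost every $x$ avoids this union for all large $m$. Since $1/\varepsilon$ is polynomial in $m$, the lemma follows. ∎

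For a linear system $f(x)=Ax$, $h(x)=Cx$, we write the innovation gain as $K=AJ$. The error then obeys
$$e_{t+1}=A\big(e_t-\xi_tJ(Ce_t)\big). \tag{5}$$
We will split the error into a residual $r$, to be removed by deadbeat gains, and a register $z$, which carries the history. In the next lemma the constant $B$ is arbitrary. This allows the register to be as large as we like relative to the residual.

**Lemma 7.** *Let $q\rho(A)^2<1$. Fix a constant $b_0$, a positive integer $T$, and a polynomially bounded function $\Lambda$. For all sufficiently large $m$ and sufficiently small $\delta>0$, the following holds for every $B<\infty$.*

*Suppose that $|J(s)|\le B|s|$, and that two vector-valued functions $r,z$ satisfy $|e|/B\le|r(e)|+|z(e)|\le B|e|$. Put $r_j=r(e_{t_j})$ and $z_j=z(e_{t_j})$. Suppose that every trajectory of (5) satisfies:*

- *(S1) $\ |r_{j+1}|\le b_0\Lambda(m)\|A^{n_{j+1}}\|\,|r_j|$;*
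- *(S2) $\ |z_{j+1}|\le\|A^{n_{j+1}}\|\,(b_0\delta|z_j|+B|r_j|)$;*
- *(S3) $\ r_T=0$ whenever $n_1,\dots,n_T\le m$.*

*Then (5) is MSE stable.*

*Proof.* Let $n$ be a random gap. Since $q\rho(A)^2<1$, the number $\Theta=E\|A^n\|^2$ is finite, and $\Theta_m=E[\|A^n\|^2\mathbf 1_{n>m}]$ decays exponentially in $m$. By (S1) and (S3),
$$E|r_T|^2\le(b_0\Lambda(m))^{2T}\,T\,\Theta^{T-1}\Theta_m\,E|r_0|^2.$$
The factor is at most $1/2$ for large $m$. The same estimate applies from every reception time, so $E|r_j|^2$ decays geometrically. By (S2) and Minkowski's inequality,
$$\|z_{j+1}\|_{L^2}\le\sqrt\Theta\,\big(b_0\delta\|z_j\|_{L^2}+B\|r_j\|_{L^2}\big).$$
If $b_0\delta\sqrt\Theta<1$, it follows that $\sum_jE|e_{t_j}|^2$ is at most a constant times $E|e_{t_0}|^2$.

We now pass to ordinary time. Let $\Sigma=\sum_{i\ge0}q^i\|A^i\|^2<\infty$. Then
$$E\sum_{t\le t_0}|e_t|^2\le\Sigma|e_0|^2,\qquad E\!\!\sum_{t_j<t\le t_{j+1}}\!\!|e_t|^2\le\frac{\Sigma}{q}(1+B\|C\|)^2E|e_{t_j}|^2.$$
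So $W(e_0)=\sum_{t\ge0}E|e_t|^2$ is at most $L|e_0|^2$ for some $L>1$. By time invariance, $EW(e_1)=W(e_0)-|e_0|^2$. With $\beta=1-1/L$ we obtain
$$|e|^2\le W(e)\le L|e|^2,\qquad EW(e_1)\le\beta W(e_0). \tag{6}$$
Iterating (6) gives MSE stability. ∎

The first construction stores the history in the direction of a two-dimensional register.

**Lemma 8 (Lipschitz gain).** *Let $A=\operatorname{diag}(F,S)$ act on $(r,z)\in\mathbb R^d\times\mathbb R^2$, with outputs $\sigma=cr\in\mathbb R$ and $w=z+Dr\in\mathbb R^2$. Suppose that $(F,c)$ is well sampled, $S$ is invertible, and no positive power of $S$ is a multiple of the identity. If $q\rho(A)^2<1$, then (5) is MSE stable for some $J$ that is globally Lipschitz, positively homogeneous of degree one, and $C^\infty$ away from $0$.*

*Proof.* Take $m$ and $\delta$ from Lemma 7, with $b_0=2+|c|$ and $T=3d$.

*Step 1: storing the gaps.* For $1\le n\le m$, put
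$$\psi_n(u)=\frac{5(n-1)+u}{5m}.$$
These maps send $[-2,2]$ to disjoint subintervals of $(-1,1)$. Hence the intervals
$$I_{\mathbf g}=\psi_{g_1}\circ\dots\circ\psi_{g_{d-1}}([-1,1]),\qquad\mathbf g\in\{1,\dots,m\}^{d-1},$$
are disjoint. Choose $\varepsilon\in(0,1)$ so that their closed $\varepsilon$-neighborhoods are disjoint. Choose a smooth $\kappa:\mathbb R\to\mathbb R^d$ with $|\kappa|\le\Lambda(m)$ that equals $k(\mathbf g)$ on the neighborhood of $I_{\mathbf g}$.

Suppose that a sequence in $[-1,1]$ satisfies
$$u_l=\psi_{n_l}(u_{l-1}+\varepsilon_l),\qquad|\varepsilon_l|\le\varepsilon, \tag{7}$$
for $j-d+2\le l\le j$. The slopes are at most $1/5$, so $u_j$ lies within $\varepsilon$ of $I_{\mathbf g_j}$. Thus $\kappa(u_j)=k(\mathbf g_j)$.

*Step 2: the gain.* Each $S^n$, $n\ge1$, has at most two real eigendirections. Choose a unit vector $v_0$ outside all of them. The lines spanned by the $S^nv_0$ are then distinct. Let $v_0^\perp$ be a unit vector orthogonal to $v_0$, and put $v(u)=v_0+\eta uv_0^\perp$. Take $\eta\in(0,1/2]$ so small that the sectors
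$$\{aS^nv(u):a>0,\ |u|\le3\},\qquad1\le n\le m,$$
are disjoint. Using a cutoff in each sector, we obtain a smooth $U_0:\mathbb R^2\setminus\{0\}\to[-1,1]$, constant on rays, such that
$$U_0(S^nv(u))=\psi_n(u)\qquad(1\le n\le m,\ |u|\le2).$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For a constant $\Gamma>0$ to be chosen, define
$$U=\chi(\sigma/|w|)\,U_0(w),\qquad a=\sqrt{\Gamma^2\sigma^2+\delta^2|w|^2},$$
with $U=0$ when $w=0$. The gain is
$$J(\sigma,w)=\big(\kappa(U)\sigma,\ \ w-a\,v(U)\big). \tag{8}$$
It is smooth away from $0$ and homogeneous of degree one, and therefore Lipschitz.

Let $\sigma_j,w_j,u_j,a_j$ be the values of $\sigma,w,U,a$ at time $t_j$. With $n=n_{j+1}$, equation (5) becomes
$$r_{j+1}=F^n\big(r_j-\kappa(u_j)\sigma_j\big),\qquad z_{j+1}=S^n\big(a_jv(u_j)-Dr_j\big). \tag{9}$$
Since $|v(u_j)|\le2$ and $a_j\le\Gamma|\sigma_j|+\delta|w_j|$, conditions (S1) and (S2) hold. Only $B$ depends on $\Gamma$.

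To prove (S3), assume that $n_1,\dots,n_T\le m$ and $r_0\ne0$. The constants $b_1,\dots,b_4\ge1$ and $\gamma_*>0$ below do not depend on $\Gamma$ or on the trajectory.

*Step 3: a large register is read correctly.* By (9),
$$w_{j+1}=S^n\big(a_jv(u_j)+\theta_j\big),\qquad\theta_j=S^{-n}Dr_{j+1}-Dr_j,$$
and $|r_{j+1}|$, $|\sigma_{j+1}|$ and $|\theta_j|$ are at most $b_1|r_j|$.

Suppose that $a_j>0$ and $\gamma_j:=|r_j|/a_j\le\gamma_*$. If $\gamma_*$ is small enough, then
$$a_jv(u_j)+\theta_j=a'v(u_j+\varepsilon_{j+1}),\qquad a'\ge a_j/2,\quad|\varepsilon_{j+1}|\le\varepsilon.$$
In particular, $|w_{j+1}|\ge a_j/b_2$. Requiring also $\gamma_*\le1/(b_1b_2)$ gives $|\sigma_{j+1}|\le|w_{j+1}|$, so the factor $\chi$ equals $1$. Hence (7) holds at index $j+1$. Moreover $a_{j+1}\ge\delta a_j/b_2$, so $\gamma_{j+1}\le b_3\gamma_j$.

*Step 4: the register becomes large.* By (9),
$$cF^{t_j-t_0}r_0=\sigma_j+\sum_{l<j}cF^{t_j-t_l}\kappa(u_l)\sigma_l.$$
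The rows on the left are independent for $0\le j<d$, and only finitely many gap patterns occur. So $|r_0|\le b_4|\sigma_i|$ for some $i<d$. Since $a_i\ge\Gamma|\sigma_i|$, we get $\gamma_i\le b_1^db_4/\Gamma$.

Choose $\Gamma=b_1^db_4b_3^{2d}/\gamma_*$. Step 3 then gives (7) for $i<l\le i+2d-2$. By Step 1, $\kappa(u_j)=k(\mathbf g_j)$ for $i+d-1\le j\le i+2d-2$. Remark 4 gives $r_{i+2d-1}=0$, and hence $r_T=0$. Lemma 7 now applies. ∎

With fewer outputs, the register and the residual share one measurement. The second construction separates them by quantizing the register.

**Lemma 9 (Discontinuous gain).** *Let $A$ have algebraically independent eigenvalues. Let $V$ be an invariant subspace, identified with $\mathbb R$ or $\mathbb C$ so that $A$ acts on it as multiplication by an eigenvalue $\lambda$. Suppose that the output is a linear projection $\Pi$ of $\mathbb R^N$ onto $V$, and that $(A,c)$ is well sampled for $c=\operatorname{Re}\Pi$. If $q\rho(A)^2<1$, then (5) is MSE stable for some $J$ that is affine on each of countably many pieces and satisfies $|J(s)|\le B|s|$ for a constant $B$.*

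*Proof.* Use a Euclidean norm on $\mathbb R^N$ that restricts to the modulus on $V$. Take $m$ and $\delta$ from Lemma 7, with $T=3N$ and $b_0=(1+2\|\Pi\|)(1+|c|)$.

*Step 1: the code.* Algebraic independence gives $\nu:=\max(|\lambda|,|\lambda|^{-1})>1$. Assign distinct rationals $\alpha(\mathbf g)\in(1,\nu)$ to the words $\mathbf g\in\{1,\dots,m\}^{N-1}$, and put
$$\mathcal C=\{0\}\cup\{\lambda^l\alpha(\mathbf g):l\in\mathbb Z,\ \mathbf g\in\{1,\dots,m\}^{N-1}\}.$$
The nonzero points have distinct moduli, whose logarithms form a periodic discrete set. Hence $\mathcal C$ is closed, and for some $\varepsilon>0$,
$$|z-z'|\ge\varepsilon\max(|z|,|z'|)\qquad\text{for distinct } z,z'\in\mathcal C. \tag{10}$$
By (10), a bounded sequence of nonzero differences comes from bounded code points. So $\mathcal C-\mathcal C$ is closed too. Note also that $\lambda\mathcal C=\mathcal C$ and $\mathcal C\subset\mathbb Q(\lambda)$.

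*Step 2: the gain.* Given $s=\Pi e$, let $z$ be a nearest point of $\mathcal C$, with a fixed rule for ties. Put $\sigma=s-z$ and $r=e-z$, so that $\Pi r=\sigma$.

If $z=\lambda^l\alpha(\mathbf g)$, let $\mathbf g^+=(g_0,g_1,\dots,g_{N-2})$, where $g_0\in\{1,\dots,m\}$ and $g_0\equiv l\pmod m$. If $z=0$, let $\mathbf g^+=(1,\dots,1)$. Put $a=\Gamma|\sigma|+\delta|z|$. Let $\omega$ be the number of the form $\lambda^{ml'}\alpha(\mathbf g^+)$, $l'\in\mathbb Z$, with $\nu^{-m}a<|\omega|\le a$. If $a=0$, let $\omega=0$. The gain is
$$J(s)=z+k(\mathbf g^+)\operatorname{Re}\sigma-\omega.$$
Since $|\sigma|\le|s|$ and $|z|\le2|s|$, the linear bounds in Lemma 7 hold.

Use the subscript $j$ for values at time $t_j$, and put $r_j^+=(I-k(\mathbf g_j^+)c)r_j$. With $n=n_{j+1}$, we have $e_{t_{j+1}}=A^nr_j^++\lambda^n\omega_j$. Therefore
$$r_{j+1}=A^nr_j^++\phi_{j+1},\qquad\phi_{j+1}=\lambda^n\omega_j-z_{j+1}\in\mathcal C-\mathcal C. \tag{11}$$
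Because $\lambda^n\omega_j$ is a code point and $z_{j+1}$ is a nearest one,
$$|\phi_{j+1}|\le2|\Pi A^nr_j^+|. \tag{12}$$
This gives (S1). Together with $|z_{j+1}|\le|\lambda|^na_j+|\phi_{j+1}|$, it gives (S2).

For (S3), assume that $n_1,\dots,n_T\le m$ and $r_0\ne0$. Again the constants below do not depend on $\Gamma$. By (S1), $|r_{j+1}|\le b_1|r_j|$.

*Step 3: a large register is read correctly.* Suppose that $\omega_j\ne0$ and $\gamma_j:=|r_j|/|\omega_j|\le\gamma_*$. For small $\gamma_*$, (12) gives $|\phi_{j+1}|<\varepsilon|\lambda^n\omega_j|$. By (10), $\phi_{j+1}=0$. Thus $\mathbf g_{j+1}^+$ is obtained from $\mathbf g_j^+$ by prefixing $n_{j+1}$ and dropping the last letter. Also $|\omega_{j+1}|\ge\delta\nu^{-2m}|\omega_j|$, so $\gamma_{j+1}\le b_3\gamma_j$.

*Step 4: the register becomes large.* We claim that
$$|r_0|\le b_4\max_{0\le j\le N}|\sigma_j|. \tag{13}$$
Suppose not. Then there are trajectories, possibly with different values of $\Gamma$, along which $\max_{j\le N}|\sigma_j|/|r_0|\to0$. Divide each trajectory by its $|r_0|$. Since $\lambda\mathcal C=\mathcal C$, this replaces the code by $\zeta\mathcal C$ for some $\zeta\in V$ with $1\le|\zeta|\le\nu$.

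Pass to a subsequence on which the first $N$ gaps are constant and $\zeta$, $r_j$ and $\phi_j$ converge for $j\le N$. In the limit, (11) gives
$$|r_0|=1,\qquad\Pi r_j=0,\qquad r_{j+1}=A^{n_{j+1}}r_j+\phi_{j+1},\qquad\phi_{j+1}\in\zeta(\mathcal C-\mathcal C).$$
Put $\tau_j=t_j-t_0$ and $Y_j=\zeta^{-1}\Pi A^{\tau_j}r_0$ for $0\le j\le N$. Then $Y_0=0$, and
$$Y_j=-\zeta^{-1}\sum_{l=1}^j\lambda^{\tau_j-\tau_l}\phi_l\in\mathbb Q(\lambda).$$

Let $\lambda_1,\dots,\lambda_{N-1}$ be the other eigenvalues. By the Cayley–Hamilton theorem, $t\mapsto\Pi A^tr_0$ is a complex linear combination of $\lambda^t$ and the $\lambda_i^t$. Hence
$$\det\big[\,Y_j,\ \lambda^{\tau_j},\ \lambda_1^{\tau_j},\dots,\lambda_{N-1}^{\tau_j}\,\big]_{j=0}^{N}=0.$$
This determinant is a polynomial in $\lambda_1,\dots,\lambda_{N-1}$ over $\mathbb Q(\lambda)$. The $\tau_j$ are distinct, so its coefficients are, up to sign, all the $2\times2$ minors of the first two columns. By algebraic independence, these minors vanish. Since $Y_0=0$, every $Y_j$ is zero. Then $cA^{\tau_j}r_0=0$ for all $j\le N$, which forces $r_0=0$. This contradiction proves (13).

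By (13), $\gamma_i\le b_1^Nb_4\nu^m/\Gamma$ for some $i\le N$. For large $\Gamma$, Step 3 applies at all $j$ with $i\le j\le i+2N-2$. At the last $N$ of these indices, $\mathbf g_j^+=\mathbf g_j$ and $\phi_{j+1}=0$. Remark 4 gives $r_{i+2N-1}=0$, which proves (S3). ∎

The two constructions determine the threshold for linear systems.

**Theorem 10 (Linear systems).** *Let $1\le M<N$. For Lebesgue almost every $(A,C)$, the following statements hold for every $q\in(0,1)$.*

*(i) If $q\rho(A)^2\ge1$, no static observer has MSE stable error.*

*(ii) If $q\rho(A)^2<1$ and $M\ge3$, some innovation observer has MSE stable error. Its gain is globally Lipschitz, positively homogeneous of degree one, and $C^\infty$ away from the origin.*

*(iii) Suppose that $q\rho(A)^2<1$, and that either $M=2$, or $M=1$ and $A$ has a real eigenvalue. Then some innovation observer has MSE stable error. Its gain is linearly bounded and affine on each of countably many pieces.*

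*Proof.* Part (i) follows from Theorem 5(a).

Fix $A$ as in Lemma 6, with complex eigenvectors $v_1,\dots,v_N$. Let $C_k$ consist of the first $k$ rows of $C$. For almost every $C$ and all $k\le M$, the map $C_k$ sends any $k$ of the $v_i$ to independent vectors, because each of the determinants concerned is a nonzero polynomial in $C$.

For (ii), choose a real invariant plane $V$ and its invariant complement. Use only the outputs $C_3$, which are injective on $V$. After linear changes of state and output coordinates, the system has the form in Lemma 8. For an eigenvector $v_i$ of the complement, $C_3v_i$ is outside the complex span of $C_3V$, so $cv_i\ne0$. Thus $(F,c)$ is observable, and it is well sampled by Lemma 6. By algebraic independence, no positive power of $S$ is a multiple of the identity. Lemma 8 applies.

For (iii), let $V$ be a real eigenline if there is one, and the plane of a conjugate pair otherwise. Put $k=\dim V\le M$ and $\Pi=(C_k|_V)^{-1}C_k$. The complexification of $\Pi$ annihilates no $v_i$. So some real linear functional on $V$ annihilates none of the $\Pi v_i$. Choose the identification of $V$ with $\mathbb R$ or $\mathbb C$ so that this functional is $\operatorname{Re}$. Then $(A,\operatorname{Re}\Pi)$ is observable, and Lemmas 6 and 9 apply. ∎

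If $q^M(\det A)^2\ge1$, Theorem 5(b) shows that the gain in (ii) cannot be made differentiable at its one singular point. The Lipschitz property is nevertheless enough for robustness.

**Theorem 11 (Nonlinear systems on unbounded space).** *Let $A$, $C$, $q$ and the gain $K$ be as in Theorem 10(ii). There is $\varepsilon>0$ such that the same $K$ gives MSE stable error whenever $f-A$ and $h-C$ are $\varepsilon$-Lipschitz. Suppose also that noises with uniformly bounded second moments, independent of the channel, are added to the state equation and to $h(x_t)$. Then $\sup_tE|e_t|^2<\infty$.*

*Proof.* Let $\mathsf n_t$ be the sum of the norms of the two noises. The error satisfies
$$e_{t+1}=Ae_t-\xi_tK(Ce_t)+\Delta_t,\qquad|\Delta_t|\le(1+\operatorname{Lip}K)(\varepsilon|e_t|+\mathsf n_t).$$
Choose $T$ with $L\beta^T\le1/4$, where $L$ and $\beta$ belong to the unperturbed system. The unperturbed maps are Lipschitz and fix $0$. So $e_{t+T}$ differs from the unperturbed solution started at $e_t$ by at most
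$$b\Big(\varepsilon|e_t|+\sum_{i<T}\mathsf n_{t+i}\Big),$$
with $b$ independent of $\varepsilon\le1$. Therefore
$$\|e_{t+T}\|_{L^2}\le(\tfrac12+b\varepsilon)\|e_t\|_{L^2}+bT\sup_i\|\mathsf n_i\|_{L^2}.$$
Both claims follow when $b\varepsilon<1/2$. ∎

### A. Entropy and static observation

The entropy bound in (1) concerns compact state spaces. There, a long run of erasures takes the error out of the region where a local design works, so the gain has to be defined globally.

**Theorem 12 (Nonlinear systems on compact space).** *Let $N\ge4$, $0<q<1/4$ and $0<\varepsilon<\log2$. There are a Lipschitz gain $K:\mathbb T^3\to\mathbb T^N$, smooth away from $0$, and a nonempty $C^1$-open set of $C^2$ pairs $f:\mathbb T^N\to\mathbb T^N$, $h:\mathbb T^N\to\mathbb T^3$, with the following properties.*

*(i) The map $(h,h\circ f,\dots,h\circ f^{N-1})$ has rank $N$ everywhere.*

*(ii) The map $f$ has a unique physical measure $\mu$. All its Lyapunov exponents lie within $\varepsilon$ of $\log2$, and $H_\mu(f)\ge N(\log2-\varepsilon)$.*

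*(iii) The innovation observer with gain $K$ has MSE stable error.*

*In particular, for fixed $q<1/4$, the quantity $3\log q+2H_\mu(f)$ is unbounded above among such systems as $N$ grows.*

*Proof.* *The linear model.* Let $d=N-2$. Let $F$ and $S$ be the upper Jordan blocks of sizes $d$ and $2$ with eigenvalue $2$. Put $A=\operatorname{diag}(F,S)$, $c=(1,0,\dots,0)$ and $C(r,z)=(cr,z)$.

For $k=(k_0,\dots,k_{d-1})'$ and $t\in\mathbb Z$,
$$cF^tk=2^tP_k(t),\qquad P_k(t)=\sum_i\binom ti2^{-i}k_i.$$
The map $k\mapsto P_k$ is an isomorphism onto the polynomials of degree less than $d$. The vector $k(\mathbf g)$ corresponds to $\prod_{i=1}^{d-1}(1+t/\tau_i)$, whose coefficients are bounded uniformly in $\mathbf g$. So $(F,c)$ is well sampled. The vector $k_*=k(1,\dots,1)$ has the integer entries $2^i\binom{d-1}{i}$.

Take the gain (8), with $D=0$ and $\delta\le1/(4\|S\|)$. For $s=(\sigma,w)\in\mathbb T^3$, define
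$$\tilde J(s)=(k_*\sigma,\ w)+\chi(|s|/\varepsilon_0)\,\big((\kappa(U)-k_*)\sigma,\ -a\,v(U)\big),\qquad K=A\tilde J.$$
The first term is a homomorphism of tori. The second is evaluated at the shortest lift of $s$ and vanishes for $|s|\ge2\varepsilon_0$. Choose $\varepsilon_0<1/8$ so small that $|aSv(U)|<1/4$ for $|s|\le2\varepsilon_0$. Then $K$ is Lipschitz and smooth away from $0$, and $\tilde J=J$ near $0$.

*Runs of receptions.* Consider consecutive receptions starting from an arbitrary error. Put $u_t=U(Ce_t)$ if $|Ce_t|<2\varepsilon_0$, and $u_t=0$ otherwise. The shortest lift of $z_{t+1}$ is a nonnegative multiple of $Sv(u_t)$. Hence
$$|u_{t+1}|\le|\psi_1(u_t)|=|u_t|/(5m).$$
For $t\ge d-1$ it follows that $u_t\in I_{(1,\dots,1)}$, so $\kappa(u_t)=k_*$ and $r_{t+1}=F(I-k_*c)r_t$ on the torus. By Remark 4, this integer matrix has $d$-th power zero. So $r_t=0$ for $t\ge2d-1$, and from then on $|z_{t+1}|\le2\delta\|S\||z_t|\le|z_t|/2$. A long enough run therefore makes every error uniformly small.

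*Global stability.* Let $W$ be the function (6) for the system on $\mathbb R^N$. Put $\tilde W=\min(W,\varepsilon_1^2)$, evaluated at a shortest lift. Take $\varepsilon_1$ so small that, for $|e_0|\le\varepsilon_1$, one step on the torus agrees with one step on $\mathbb R^N$.

If $\tilde W(e_0)<\varepsilon_1^2$, then $E\tilde W(e_1)\le\beta\tilde W(e_0)$. Otherwise $E\tilde W(e_1)\le\tilde W(e_0)$, since $\tilde W\le\varepsilon_1^2$ everywhere. Choose $T_1\ge1$ so that $T_1$ consecutive receptions always lead to $\tilde W\le\varepsilon_1^2/2$. Then, in both cases,
$$E\tilde W(e_{T_1})\le\max\{\beta,\ 1-p^{T_1}/2\}\,\tilde W(e_0).$$
On the torus, $\tilde W(e)$ is comparable to $|e|^2$. This proves (iii) for $(A,C)$.

*Perturbation.* The proof of Theorem 11 applies unchanged on the torus, and gives (iii) on a $C^1$ neighborhood of $(A,C)$. Property (i) holds for $(A,C)$ and is $C^1$-open.

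Choose a Euclidean norm in which $A$ is close to $2I$, and shrink the neighborhood. Then $Df$ multiplies every length by a factor between $2e^{-\varepsilon}$ and $2e^{\varepsilon}$, so $f$ is expanding. A $C^2$ expanding map of a compact connected manifold has an ergodic invariant probability measure $\mu$ equivalent to volume, and $H_\mu(f)=\int\log|\det Df|\,d\mu$ [12]. This gives (ii). ∎

## IV. An explicit example

Theorem 10 uses a discontinuous gain when $M=1$. The following calculation shows that a gain with just two slopes can already break the single-output bound by an arbitrary factor.

Let $b\ge4$, $A=\operatorname{diag}(-b^2,-b)$ and $C=(1,1)$. By Theorem 5(b), every innovation gain differentiable at $0$ requires $q<b^{-6}$. In (5), take the Lipschitz gain
$$J(s)=\begin{cases}(1,\ 0)'\,s,&s\ge0,\\[2pt](b,\ -1)'\,s/(b-1),&s<0.\end{cases}$$
Since $CJ(s)=s$, the corrected error $e-J(Ce)$ at reception $j$ has the form $(\zeta_j,-\zeta_j)'$. Substitution gives, with $n=n_{j+1}$,
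$$\zeta_{j+1}=\max\{(-b)^n\zeta_j,\ (-1)^{n+1}\theta_n\zeta_j\},\qquad\theta_n=\frac{b^{2n}-b^{n+1}}{b-1}.$$
One of the two entries is always nonnegative, so $\zeta_j\ge0$ for $j\ge1$. From then on, the sign of a nonzero innovation reveals the parity of the gap. An even gap multiplies $\zeta_j$ by $b^n$, and an odd gap multiplies it by $\theta_n$, where $\theta_1=0$.

The second moment of the multiplier is at most
$$\frac{qb^4}{1-q^2b^4}+\frac{b^4}{(b-1)^2}\cdot\frac{q^2b^8}{1-q^2b^8}.$$
At $q=1/(2b^5)$, the two terms are less than $0.13$ and $0.46$. So $E\zeta_j^2$ decays geometrically. Since $q\rho(A)^2=1/(2b)<1$, the passage to ordinary time in the proof of Lemma 7 gives MSE stability. This erasure probability exceeds the bound for differentiable gains by the factor $b/2$.

## V. Conclusions

The entropy limitation of [1] holds for all separated observers when the Jacobians of $f$ and $h$ have full rank, but it does not extend to Lipschitz functions of the innovation. For almost every linear system with at least three outputs, the exact condition for such gains is $q\rho(A)^2<1$. On tori, they can observe systems of arbitrarily large entropy through three outputs at any fixed $q<1/4$.

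The gains depend on $q$, and their Lipschitz constants and transients may be very large, so the results concern thresholds rather than practical performance. Two cases remain open. One is whether Lipschitz gains generically reach the spectral radius threshold with one or two outputs. The other is whether any static gain reaches it for generic single-output systems with no real eigenvalue.
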